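# A Short Proof of a Corrected SPSA Tracking Bound Under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous perturbation stochastic approximation (SPSA) with a constant step-size can follow the moving minimum of a mean-risk functional from noisy function values. We give a short, self-contained proof of the mean-square tracking theorem of Granichin and Amelina, in corrected form. The setting is theirs: Lipschitz gradients, strong monotonicity at the minimum, second-moment bounds on the drift and disturbances, and a test perturbation independent of the past and the disturbances jointly. The proof writes an SPSA iteration as a convex combination of two stochastic gradient steps plus a bounded remainder. It covers the whole published range of step-sizes, dispenses with several assumptions, and gives a bound at every iteration. Scalar examples show that the printed constants are false in general. Our asymptotic bound is at most the published one once three of its terms are corrected.**

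***Index Terms*—Constant step-size, minimum tracking, SPSA, stochastic approximation, unknown but bounded noise.**

## I. Introduction

Recursive estimation from noisy measurements goes back to Robbins and Monro [1] and, for minimization, to Kiefer and Wolfowitz [2]. The SPSA algorithm of Spall [3] needs two function values per iteration in any dimension. Randomized search with kernels was studied by Polyak and Tsybakov [4]. Granichin [5] used a centered random input to cancel observation noise that is not itself centered.

With a constant step-size, such algorithms can track a moving minimum [6]. Granichin and Amelina [7] stated an explicit asymptotic bound for a general version, in which the two measurements may be placed asymmetrically and the function may change between them. Cyclic and networked variants followed [8], [9]. The proof in [7] expands one squared error containing the drift, the finite-difference bias and the noise, so their products have to be estimated. It uses two decompositions of the measured difference and ends with a lemma on recurrences from [6].

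For gradient methods, the one-step mean-square estimate is classical [10]. Wilson, Veeravalli and Nedić [11] account for drift by the triangle inequality in $L^2$ and check that one iteration preserves a given error level. Further tracking bounds are in [12], [13]. Maass *et al.* [15], building on [14], derive a scalar contraction for a two-point method whose cost changes between measurements. They treat that change as a bias, and assume exact function values, strong convexity and a uniformly bounded change of the cost. We borrow the one-step estimate, the triangle inequality and the scalar contraction from this literature.

What this note adds is a splitting that makes these tools sufficient in the setting of [7]. Up to a bounded remainder, an SPSA iteration is a convex combination of two *unbiased* stochastic gradient steps, one for each measured function. Each step is compared with the minimum point of its own function. The two gradients are therefore never compared with each other, and the bias never enters a squared error. The proof consists of one Taylor formula, one estimate applied to both steps, and one algebraic identity.

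The theorem cannot be proved exactly as printed in [7], because there are counterexamples. We correct three terms in its constants, and we state its independence assumption in the joint form used in its proof. The corrected theorem then follows in full from ours.

Sections II and III give the model, the algorithm and the assumptions. Section IV states the result and deduces the corrected theorem of [7]. Section V contains the counterexamples, and Section VI concludes. The main proof is in the Appendix.

## II. Mean-Risk Model and Assumptions

Consider differentiable functions $f_\xi:\mathbb R^d\to\mathbb R$, $\xi\in\Xi$. At time $t=1,2,\ldots$ we choose a point $x_t$ and observe

$$y_t=f_{\xi_t}(x_t)+v_t, \tag{1}$$

where $\xi_t$ and the noise $v_t$ may be random or deterministic. The increasing $\sigma$-algebras $\mathcal F_t$ describe the history through time $t$. The goal is to track the minimum point $\theta_t$ of

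$$F_t(x)=E_{\mathcal F_{t-1}}f_{\xi_t}(x). \tag{2}$$

Thus $\theta_t$ is $\mathcal F_{t-1}$-measurable. The drift starts from a square-integrable, $\mathcal F_0$-measurable point $\theta_0$. As usual, conditional expectations of functions of $x$ are integrals against conditional distributions. They may therefore be evaluated at a random point that is measurable with respect to the conditioning $\sigma$-algebra.

Put $\bar v_n=v_{2n}-v_{2n-1}$ and $\varphi_n=f_{\xi_{2n}}-f_{\xi_{2n-1}}$. The assumptions are numbered as in [7] and are required for all $n,t\ge1$ and $x\in\mathbb R^d$.

1) *Noise:* $E\bar v_n^2\le c_v^2$.
2) *Drift:* $E\|\theta_t-\theta_{t-1}\|^2\le\delta^2$.
3) *Change between measurements:* $E_{\mathcal F_{2n-2}}\varphi_n(x)^2\le a_2\|x-\theta_{2n-2}\|^2+a_3$.
4) *Strong monotonicity at the minimum:* $\theta_t$ is unique and, for some $\mu>0$,
$$\langle x-\theta_t,E_{\mathcal F_{t-1}}\nabla f_{\xi_t}(x)\rangle\ge\mu\|x-\theta_t\|^2.$$
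5) *Gradient at the minimum:* $E\|\nabla f_{\xi_t}(\theta_t)\|^2\le g^2$.
6) *Smoothness:* every $\nabla f_\xi$ is Lipschitz with constant $M\ge\mu$.

All constants are nonnegative. In [7], Assumptions 2 and 5 also bound mixed moments at successive times, and Assumption 3 also requires $\|E_{\mathcal F_{2n-2}}\nabla\varphi_n(x)\|\le a_1\|x-\theta_{2n-2}\|+a_0$. We do not need these conditions.

## III. Test Perturbation and Estimation Algorithm

Fix a nonrandom $\widehat\theta_0$, a step-size $\alpha>0$, and numbers $\beta_n^\pm\ge0$ with $\beta_n=\beta_n^++\beta_n^->0$. Given random test vectors $\Delta_n\in\mathbb R^d$ and kernels $K_n:\mathbb R^d\to\mathbb R^d$, the algorithm of [7] is

$$\begin{cases}
x_{2n-1}=\widehat\theta_{2n-2}-\beta_n^-\Delta_n,\qquad x_{2n}=\widehat\theta_{2n-2}+\beta_n^+\Delta_n,\\[1mm]
\widehat\theta_{2n}=\widehat\theta_{2n-2}-\alpha K_n(\Delta_n)\dfrac{y_{2n}-y_{2n-1}}{\beta_n}.
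\end{cases} \tag{3}$$

The estimate is unchanged at odd times, and $\widehat\theta_{2n}$ is $\mathcal F_{2n}$-measurable. Two assumptions concern the perturbation.

7) $\Delta_n$ is independent of $\mathcal G_n=\sigma(\mathcal F_{2n-2},\xi_{2n-1},\xi_{2n},\theta_{2n},\bar v_n)$.
8) $\|\Delta_n\|\le c_\Delta$, $\|K_n(\Delta_n)\|\le\kappa$, and
$$EK_n(\Delta_n)=0,\qquad EK_n(\Delta_n)\Delta_n^{\mathsf T}=I. \tag{4}$$

In [7] the independence requirements are listed separately. Their joint form, Assumption 7, is used in [7, eq. (12)], where $\Delta_n$ is averaged with all the variables of $\mathcal G_n$ held fixed. Separate independence is not enough (Section V-C). We do not require $\Delta_n$ to be symmetric, or $\xi_{2n-1},\xi_{2n}$ to be independent of the past.

## IV. Upper Bound of the Tracking Error

Write $\|Z\|_{L^2}=(E\|Z\|^2)^{1/2}$ and $e_n=\|\widehat\theta_{2n}-\theta_{2n}\|_{L^2}$.

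*Definition ([7]):* A number $L>0$ is an *asymptotically efficient upper bound* of the residuals if $\limsup_{n\to\infty}e_n\le L$.

Let $\beta_{\max}=\sup_n\beta_n$, $\bar\beta=\sup_n(1/\beta_n)$, $\bar\beta^\pm=\sup_n(\beta_n^\pm/\beta_n)$, and

$$\begin{aligned}
k&=2\mu-6\alpha\kappa^2(a_2\bar\beta^2+c_\Delta^2M^2), &
b&=\tfrac12\kappa c_\Delta^2M\beta_{\max}\big((\bar\beta^+)^2+(\bar\beta^-)^2\big),\\
h&=\frac{2\delta}{\alpha k}-\delta+\frac bk, &
l&=2\alpha\kappa^2\big(3a_3\bar\beta^2+3c_\Delta^2g^2+\bar\beta^2c_v^2\big).
\end{aligned}$$

*Theorem 1:* **If** Assumptions 1–8 are satisfied, $\beta_{\max}$ and $\bar\beta$ are finite, and

$$\alpha<\frac{\mu}{3\kappa^2(a_2\bar\beta^2+c_\Delta^2M^2)}, \tag{5}$$

**then** $0<k\alpha<1$ and, for every $n\ge0$, algorithm (3) satisfies

$$e_n\le L+(1-k\alpha)^{n/2}\max\{e_0-L,0\},\qquad L=h+\sqrt{h^2+l/k}. \tag{6}$$

In particular, $L$ is an asymptotically efficient upper bound.

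The proof is given in the Appendix.

The statement in [7, Theorem 1] has the same $k$ and the same condition (5). It also assumes $k\alpha<1$, which is automatic. Its bound is $\bar L=\bar h+\sqrt{\bar h^2+\bar l/k}$, where, after regrouping,

$$\bar h=\frac{2\delta}{\alpha k}-\delta+\frac{h'}k,\qquad
\bar l=2\alpha\kappa^2\big(3a_3\bar\beta^2+3c_\Delta^2g+c_\Delta^2c_v^2\big)+2B+l', \tag{7}$$

$$\begin{aligned}
B&=\kappa c_\Delta^2M\beta_{\max}\big((\bar\beta^+)^2+3(\bar\beta^-)^2\big),\\
h'&=\bar\beta^-a_1+6\alpha c_\Delta^2M^2(c_\Delta+\bar\beta^-\delta),\\
l'&=2\bar\beta^-a_0+6\alpha\kappa^2c_\Delta^2M^2\big(c_\Delta^2+(\bar\beta^+\delta)^2+2\bar\beta^+\beta_{\max}\delta(c_\Delta+\delta)\big).
\end{aligned}$$

We have read the symbols $\sigma_\theta$ and $\beta^+$, which are undefined there, as $\delta$ and $\bar\beta^+$. Three terms of (7) differ from what the argument in [7] yields.

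- **(C1)** Replace $c_\Delta^2c_v^2$ by $\bar\beta^2c_v^2$. The squared noise is divided by $\beta_n^2$ in [7, eq. (12)], and this factor is later lost.
- **(C2)** Replace $g$ by $g^2$. This is the bound that Assumption 5 supplies in [7, eq. (14)].
- **(C3)** Remove $2B$ from $\bar l$ and add $B/k$ to $\bar h$. The Taylor remainder enters [7, eq. (13)] through a scalar product with the error, whose norm is omitted there.

*Corollary 1 (the theorem of [7], corrected):* Let the hypotheses of Theorem 1 hold.

a) After (C1)–(C3), $\bar L\ge L$. Hence $\bar L$ is an asymptotically efficient upper bound.

b) The same is true of $\bar L$ as printed, provided that $\bar\beta c_v\le c_\Delta c_v$, $g\le1$ and $\bar L\le2$.

*Proof:* We have $B\ge2b>0$ and $h',l'\ge0$. In case a), this gives $\bar h\ge h>0$ and $\bar l\ge l$. In case b),

$$k\bar L^2=2k\bar h\bar L+\bar l\ge2(kh-b)\bar L+l+4b\ge2kh\bar L+l.$$

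Since $\bar L>0$ and $kz^2<2khz+l$ for $0<z<L$, it follows that $\bar L\ge L$. ∎

*Remarks:* The noise need not be centered or independent over time. Formula (6) gives

$$L\le\frac{4\delta}{\alpha k}+\frac{2b}{k}+\sqrt{\frac lk},$$

which separates the effects of drift, bias and noise. Without drift, and with the other constants fixed, $L\to0$ when $\beta_{\max}\to0$ and $\alpha\bar\beta^2\to0$.

Random $\beta_n^\pm$, mentioned in a remark in [7], are treated at the end of the Appendix.

## V. Counterexamples to the Printed Bound

In all three examples $d=1$, $\mu=M=c_\Delta=1$, $\widehat\theta_0=0$, $\beta_n=\beta$, and the $\Delta_n$ are i.i.d. and symmetric. The first two satisfy every assumption of [7] as well as our Assumption 7.

### A. Noise

Let $f_\xi(x)=x^2/2+\xi x$. Take $\xi_t=\pm g$ and $\Delta_n=\pm1$ with independent fair signs, and let $K_n(x)=x$, $\beta_n^\pm=\beta/2$ and $\bar v_n=c_v$. Then $\theta_t=0$, $\delta=a_0=a_1=a_3=0$ and $a_2=2g^2$. With $x=\widehat\theta_{2n-2}$, algorithm (3) becomes

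$$\widehat\theta_{2n}=(1-\alpha)x-\frac\alpha2(\xi_{2n}+\xi_{2n-1})-\frac\alpha\beta\Delta_n(\xi_{2n}-\xi_{2n-1})x-\frac\alpha\beta\Delta_n\bar v_n. \tag{8}$$

The four terms are orthogonal in $L^2$, so $e_n^2\ge(1-\alpha)^2e_{n-1}^2+\alpha^2(g^2/2+c_v^2/\beta^2)$. For $\alpha=1/18$ this gives

$$\liminf_{n\to\infty} e_n^2\ge\frac1{35}\Big(\frac{g^2}2+\frac{c_v^2}{\beta^2}\Big),$$

whereas (7) gives $\bar h=1/(3k)$ and $\bar l=(3g+c_v^2+3)/9+2\beta$.

Take $g=0$, $c_v=1$ and $\beta=0.01$. Then $k=5/3$, so (5) holds, and $\bar L<0.8$ with or without (C2) and (C3). But $\liminf e_n>16$. Hence (C1) cannot be omitted. For comparison, Theorem 1 gives $L<26$.

Next take $c_v=0$ and $\beta=g\to\infty$. Then $k=1$ and the printed bound is $O(\sqrt g)$, while $\liminf e_n\ge g/\sqrt{70}$. Correction (C2) restores the right order. We do not claim that it remains indispensable once (C3) has been made.

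### B. Bias Under Drift

Let $f_t(x)=(x-t\delta)^2/2$, $v_t=0$, $\beta_n^+=\beta$ and $\beta_n^-=0$. Let $\Delta_n$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$, and let $K_n$ take the values $-1,-1,3$ at these points. Then (4) holds, $\kappa=3$, and $EK_n(\Delta_n)\Delta_n^2=1/2$.

Here $\theta_t=t\delta$ and $\varphi_n(x)=-\delta(x-\theta_{2n-2})+3\delta^2/2$. We may therefore take $a_0=\delta$, $a_2=2\delta^2$, $a_3=9\delta^4/2$ and $a_1=g=c_v=0$. By (3), the mean error $m_n=E\widehat\theta_{2n}-\theta_{2n}$ satisfies

$$m_n=(1-\alpha)(m_{n-1}-2\delta)-\alpha\beta/4.$$

For $\delta=6\alpha$ and $\alpha<1$, it follows that $\liminf e_n\ge\lim|m_n|=12(1-\alpha)+\beta/4$.

Now fix $\beta$ and let $\alpha\to0$. Condition (5) eventually holds, and $k\to2$, $\bar h\to6$, $\bar l\to6\beta$. Thus

$$\bar L\to6+\sqrt{36+3\beta}<12+\beta/4.$$

The printed bound fails for every $\beta>0$ once $\alpha$ is small enough. Corrections (C1) and (C2) have no effect here, so (C3) cannot be omitted.

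### C. Separate Independence

In the model of Section V-A, take $g=0$, $v_{2n-1}=0$ and $v_{2n}=\Delta_1\Delta_n$. Then $\Delta_n$ is independent of the past and is also independent of $\bar v_n$. For $n\ge2$, it is not independent of the two together.

Equation (8) becomes $\widehat\theta_{2n}=(1-\alpha)\widehat\theta_{2n-2}-\alpha\Delta_1/\beta$, so $e_n\to1/\beta$. As $\alpha\to0$, the printed bound tends to $\sqrt\beta$ and the corrected one to $\beta$. Both fail for $\beta<1$ and small $\alpha$. The independence assumption must therefore be understood jointly.

## VI. Conclusion

Although the two SPSA measurements concern different functions, the iteration splits into ordinary stochastic gradient steps for those functions and a bounded remainder. Under Assumptions 1–8, this reduces the tracking problem to a scalar contraction. The result is the corrected theorem of [7] on its whole range of step-sizes, with no larger constants and with a geometrically decaying transient.

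## Appendix

*Proof of Theorem 1:* Taking the trace in (4) gives $\kappa c_\Delta\ge d\ge1$. Together with $M\ge\mu$ and (5), this yields $0<k\alpha\le2\mu\alpha<1$. Put

$$\rho=\sqrt{1-k\alpha},\qquad\Phi(u)=\sqrt{\rho^2u^2+\alpha l}\quad(u\ge0).$$

As the length of the planar vector $(\rho u,\sqrt{\alpha l})$, the function $\Phi$ is nondecreasing and $\rho$-Lipschitz.

Fix $n\ge1$, and write $x=\widehat\theta_{2n-2}$ and $K=K_n(\Delta_n)$. We may assume inductively that $e_{n-1}<\infty$.

*Step 1: Splitting the iteration.* For $t\in\{2n-1,2n\}$ define

$$s_t=K\Big(\langle\nabla f_{\xi_t}(x),\Delta_n\rangle+\frac{\varphi_n(x)+\bar v_n}{\beta_n}\Big).$$

By Assumption 6, $|f_\xi(x+z)-f_\xi(x)-\langle\nabla f_\xi(x),z\rangle|\le M\|z\|^2/2$. Apply this to $y_{2n}$ with $z=\beta_n^+\Delta_n$ and to $y_{2n-1}$ with $z=-\beta_n^-\Delta_n$. Then (3) takes the form

$$\widehat\theta_{2n}=\frac{\beta_n^+}{\beta_n}(x-\alpha s_{2n})+\frac{\beta_n^-}{\beta_n}(x-\alpha s_{2n-1})+r,\qquad\|r\|\le\alpha b. \tag{9}$$

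*Step 2: One gradient step.* Let $t=2n-2+j$ with $j\in\{1,2\}$, and put $u=e_{n-1}+j\delta$. Assumptions 2 and 3 give $\|x-\theta_t\|_{L^2}\le u$ and $E\varphi_n(x)^2\le a_2u^2+a_3$. By Assumptions 6 and 8,

$$\|s_t\|\le\kappa\big(c_\Delta M\|x-\theta_t\|+c_\Delta\|\nabla f_{\xi_t}(\theta_t)\|+\bar\beta|\varphi_n(x)|+\bar\beta|\bar v_n|\big).$$

The Cauchy–Schwarz inequality with weights $\frac16,\frac16,\frac16,\frac12$, together with Assumptions 1 and 5, gives

$$\alpha E\|s_t\|^2\le\alpha\kappa^2\big(6c_\Delta^2M^2u^2+6c_\Delta^2g^2+6\bar\beta^2(a_2u^2+a_3)+2\bar\beta^2c_v^2\big)=(2\mu-k)u^2+l.$$

Assumption 7 and (4) give $E_{\mathcal G_n}s_t=\nabla f_{\xi_t}(x)$. The vector $x-\theta_t$ is measurable with respect to both $\mathcal G_n$ and $\mathcal F_{t-1}$. Hence, by Assumption 4,

$$E\langle x-\theta_t,s_t\rangle=E\langle x-\theta_t,\nabla f_{\xi_t}(x)\rangle\ge\mu E\|x-\theta_t\|^2.$$

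Expanding the square and using $2\mu\alpha<1$, we obtain

$$E\|x-\alpha s_t-\theta_t\|^2\le(1-2\mu\alpha)u^2+\alpha\big((2\mu-k)u^2+l\big)=\Phi(u)^2. \tag{10}$$

*Step 3: Contraction.* Both points $x-\alpha s_t$ lie within $L^2$-distance $\Phi(e_{n-1}+\delta)+\delta$ of $\theta_{2n}$. For $t=2n-1$ this follows from (10) and Assumption 2. For $t=2n$ it follows from (10) and $\Phi(e_{n-1}+2\delta)\le\Phi(e_{n-1}+\delta)+\delta$. Balls in $L^2$ are convex, so (9) gives

$$e_n\le\Phi(e_{n-1}+\delta)+\delta+\alpha b. \tag{11}$$

The definitions of $L$ and $h$ give $l=k(L^2-2hL)$ and $k\alpha h=(1+\rho^2)\delta+\alpha b$. Substituting these,

$$\Phi(L+\delta)^2=L^2-2(\delta+\alpha b)L+\rho^2\delta^2\le(L-\delta-\alpha b)^2.$$

Since $L\ge k\alpha h\ge\delta+\alpha b$, this means $\Phi(L+\delta)+\delta+\alpha b\le L$. Combining with (11),

$$e_n-L\le\Phi(e_{n-1}+\delta)-\Phi(L+\delta)\le\rho\max\{e_{n-1}-L,0\}.$$

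Iteration gives (6). ∎

*Random perturbation sizes:* Theorem 1 also holds for $\mathcal F_{2n-2}$-measurable $\beta_n^\pm$ under two conditions. The numbers $\beta_{\max},\bar\beta,\bar\beta^\pm$ are taken to be nonrandom almost-sure bounds. Assumptions 1, 2 and 5 (the last two for $t=2n-1,2n$) hold conditionally on $\mathcal F_{2n-2}$, which is how they are used in [7, eqs. (14)–(16)].

Indeed, put $\nu_n=\|\widehat\theta_{2n}-\theta_{2n}\|$. The derivation of (11), carried out conditionally on $\mathcal F_{2n-2}$, gives

$$(E_{\mathcal F_{2n-2}}\nu_n^2)^{1/2}\le\Phi(\nu_{n-1}+\delta)+\delta+\alpha b.$$

Because $\Phi(u)^2$ is affine in $u^2$, we have $\|\Phi(\nu_{n-1}+\delta)\|_{L^2}=\Phi(\|\nu_{n-1}+\delta\|_{L^2})\le\Phi(e_{n-1}+\delta)$. Taking $L^2$ norms recovers (11), and the rest of the proof is unchanged.

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, no. 3, pp. 400–407, 1951.

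[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, no. 3, pp. 462–466, 1952.

[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[4] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, no. 2, pp. 126–133, 1990.

[5] O. N. Granichin, "A stochastic approximation procedure with disturbance at the input," *Autom. Remote Control*, vol. 53, no. 2, pp. 232–237, 1992.

[6] O. Granichin, L. Gurevich, and A. Vakhitov, "Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences," in *Proc. 48th IEEE Conf. Decision and Control*, 2009, pp. 5763–5767.

[7] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1653–1658, 2015.

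[8] O. N. Granichin and V. A. Erofeeva, "Cyclic stochastic approximation with disturbance on input in the parameter tracking problem based on a multiagent algorithm," *Avtomat. i Telemekh.*, no. 6, pp. 69–86, 2018.

[9] O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang, "Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances," *IEEE Trans. Autom. Control*, vol. 66, no. 8, pp. 3710–3717, 2021.

[10] B. T. Polyak, *Introduction to Optimization*. New York: Optimization Software, 1987.

[11] C. Wilson, V. Veeravalli, and A. Nedić, "Adaptive sequential stochastic optimization," arXiv:1610.01970, 2016.

[12] J. Zhu, "Error bounds and applications for stochastic approximation with non-decaying gain," arXiv:2003.07357, 2020.

[13] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, vol. 24, pp. 1–56, 2023.

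[14] I. Shames, D. Selvaratnam, and J. H. Manton, "Online optimization using zeroth order oracles," *IEEE Control Syst. Lett.*, vol. 4, no. 1, pp. 31–36, 2020.

[15] A. I. Maass, C. Manzie, D. Nešić, J. H. Manton, and I. Shames, "Tracking and regret bounds for online zeroth-order Euclidean and Riemannian optimisation," arXiv:2010.00211, 2020.
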